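# A Short Proof of the Zhao–Isac Existence Theorems for Quasi-$P_*$-Maps and $P(\tau,\alpha,\beta)$-Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac proved that a strictly feasible complementarity problem on the nonnegative orthant of $R^n$ is solvable whenever its function is a continuous quasi-$P_*$-map or a continuous $P(\tau,\alpha,\beta)$-map. We give a short proof of both assertions under the original hypotheses. It consists of one application of the Brouwer fixed-point theorem on an explicit cube and one use of the inequality defining the class. No exceptional families, multipliers, or sequences are needed. The proof also shows that the cube contains a solution.

**Key Words.** Nonlinear complementarity problems, quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, strict feasibility, Brouwer fixed-point theorem.

## 1. Introduction

For a continuous function $f:R^n\to R^n$, the complementarity problem asks for a point $x$ with

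$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0. \tag{1}$$

The problem is called strictly feasible if $f(u)>0$ for some $u\ge 0$. Inequalities between vectors are understood componentwise.

Strict feasibility yields a solution under several weak forms of monotonicity. This was shown by Karamardian (Ref. 1) for pseudomonotone maps, by Hadjisavvas and Schaible (Ref. 2) for quasimonotone maps, and by Zhao and Han (Ref. 3) for nonlinear $P_*$-maps. For problem (1), all three results are contained in the main theorem of Zhao and Isac (Ref. 4, Theorem 2.1), which concerns quasi-$P_*$-maps. A companion result (Ref. 4, Theorem 3.1) covers $P(\tau,\alpha,\beta)$-maps.

The proofs in Ref. 4 start from a degree-theoretic alternative of Isac, Bulavski, and Kalashnikov (Ref. 5). If (1) is unsolvable, this alternative supplies an exceptional family: an unbounded family of points $x^r\ge0$, with multipliers $\mu_r>0$, such that $f(x^r)+\mu_rx^r$ is nonnegative and orthogonal to $x^r$. Most of the subsequent work goes into controlling the multipliers. For quasi-$P_*$-maps, bounded and unbounded multipliers are treated separately, each case has two subcases, and subsequences are extracted along the way. Related later work introduces other kinds of exceptional families (Refs. 6–7) or studies the asymptotic behavior of a sequence of truncated problems (Ref. 8).

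We show that the multipliers can be avoided altogether. If (1) is truncated to a cube containing $u$, then a solution $x$ of the truncated problem satisfies $(x_i-u_i)f_i(x)\le0$ for each $i$ separately. Consequently, the products $(x_i-u_i)[f_i(x)-f_i(u)]$, in terms of which both classes are defined, have upper bounds independent of the size of the cube. Each theorem then follows from a single estimate.

The tools are classical. Solving a variational inequality on a compact convex set by a fixed-point argument goes back to Hartman and Stampacchia (Ref. 9); see also Eaves (Ref. 10). Rectangles and sign conditions on the products $(x_i-u_i)f_i(x)$ were used by Moré (Refs. 11–12), whose method is the closest to ours. Our contribution is the observation that this device proves the two theorems of Ref. 4 directly, on a cube fixed in advance. We are not aware of an earlier proof of them along these lines. The only result that we use without proof is the Brouwer theorem: *every continuous map of a cube $[0,r]^n$ into itself has a fixed point.*

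Section 2 treats quasi-$P_*$-maps, and Section 3 treats $P(\tau,\alpha,\beta)$-maps. Section 4 compares the argument with the original one.

## 2. Nonlinear Quasi-$P_*$-Maps

For $x,y\in R^n$, write

$$d_i(x,y)=(x_i-y_i)[f_i(x)-f_i(y)],\qquad I_+(x,y)=\{i: d_i(x,y)>0\}.$$

**Definition 2.1.** See Ref. 4. A map $f:R^n\to R^n$ is a quasi-$P_*$-map with constant $\tau\ge0$ if, for all $x\neq y$,

$$f(y)^T(x-y)-\tau\sum_{i\in I_+(x,y)}d_i(x,y)>0\quad\Longrightarrow\quad f(x)^T(x-y)\ge0. \tag{2}$$

The case $\tau=0$ is quasimonotonicity. A $P_*$-map with constant $\tau$ is a map such that, for all $x,y$,

$$\sum_{i=1}^n d_i(x,y)+\tau\sum_{i\in I_+(x,y)}d_i(x,y)\ge0. \tag{3}$$

Such a map satisfies (2), because the first sum in (3) equals $f(x)^T(x-y)-f(y)^T(x-y)$.

The next lemma is the classical truncation argument, in the form that we need.

**Lemma 2.1.** Let $f:R^n\to R^n$ be continuous, let $u\ge0$, and let $r>\max_i u_i$. If (1) has no solution in $[0,r]^n$, then there are a point $x\in[0,r]^n$ and an index $k$ such that

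$$(x_i-u_i)f_i(x)\le0\ \text{ for all } i,\qquad x_k=r,\qquad f_k(x)<0. \tag{4}$$

**Proof.** By the Brouwer theorem, the map of $[0,r]^n$ into itself with components

$$T_i(x)=\min\{r,\ \max\{0,\ x_i-f_i(x)\}\}$$

has a fixed point $x$. If $f_i(x)>0$, then $x_i=0$, since otherwise $T_i(x)<x_i$. If $f_i(x)<0$, then $x_i=r$, since otherwise $T_i(x)>x_i$. As $0\le u_i<r$, this proves the first assertion of (4). If $f(x)\ge0$, then every product $x_if_i(x)$ vanishes and $x$ solves (1), which was excluded. Hence $f_k(x)<0$ for some $k$, and then $x_k=r$. □

We can now prove the main theorem of Ref. 4.

**Theorem 2.1.** Let $f:R^n\to R^n$ be a continuous quasi-$P_*$-map with constant $\tau$, and let $u\ge0$ satisfy $f(u)>0$. Then (1) has a solution. More precisely, it has a solution in $[0,r]^n$ whenever

$$r\min_i f_i(u)>(1+\tau)\,u^Tf(u). \tag{5}$$

**Proof.** Fix $r$ satisfying (5). Then $rf_i(u)>u_if_i(u)$, so $r>u_i$ for all $i$. Suppose that $[0,r]^n$ contains no solution, and take $x$ and $k$ from Lemma 2.1. Note that $x\ne u$, since $x_k=r$. By (4),

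$$d_i(x,u)\le(u_i-x_i)f_i(u)\le u_if_i(u),\qquad\text{for all } i. \tag{6}$$

All the products $u_if_i(u)$ and $x_if_i(u)$ are nonnegative. Therefore, by (6) and (5),

$$f(u)^T(x-u)-\tau\sum_{i\in I_+(x,u)}d_i(x,u)\ \ge\ rf_k(u)-(1+\tau)\,u^Tf(u)\ >\ 0.$$

Now (2) gives $\sum_i(x_i-u_i)f_i(x)\ge0$. But by (4), every term of this sum is nonpositive and the $k$th term is negative. This is a contradiction. □

The proof yields a bound which is not stated in Ref. 4.

**Corollary 2.1.** Under the assumptions of Theorem 2.1, some solution $x$ of (1) satisfies

$$\max_i x_i\le(1+\tau)\,u^Tf(u)\big/\min_i f_i(u). \tag{7}$$

**Proof.** The solution set is closed and nonempty, so it has an element of least maximum norm. By Theorem 2.1, this norm is at most $r$ for every $r$ satisfying (5). □

**Example 2.1.** For each $\tau\ge0$, the factor $1+\tau$ in (7) is best possible, already for affine maps of $R^2$. Let $0<\epsilon<1$ and

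$$f(x)=\big(x_2-\epsilon,\ 1-x_1/(1+\tau)\big)^T.$$

Here $d_1=-(1+\tau)d_2$. The left-hand side of (3) equals $0$ if $d_2\ge0$, and equals $[(1+\tau)^2-1]\,|d_2|$ if $d_2<0$. Thus $f$ is a quasi-$P_*$-map with constant $\tau$. At $u=(0,1+\epsilon)^T$ we have $f(u)=(1,1)^T$, so

$$u^Tf(u)\big/\min_i f_i(u)=1+\epsilon.$$

Every solution of (1) has $x_2\ge\epsilon>0$, hence $f_2(x)=0$, and hence $x_1=1+\tau$. Since $\epsilon$ can be arbitrarily small, no smaller factor is valid in (7).

## 3. Nonlinear $P(\tau,\alpha,\beta)$-Maps

The same lemma and the same inequality (6) settle the second class. Below, $\|\cdot\|$ is the Euclidean norm.

**Definition 3.1.** See Ref. 4. Let $\tau\ge0$, $\alpha\ge0$, and $0\le\beta<1$. A map $f:R^n\to R^n$ is a $P(\tau,\alpha,\beta)$-map if, for all $x\ne y$,

$$(1+\tau)\max_i d_i(x,y)+\min_i d_i(x,y)\ge-\alpha\|x-y\|^\beta. \tag{8}$$

**Theorem 3.1.** Let $f:R^n\to R^n$ be a continuous $P(\tau,\alpha,\beta)$-map, and let $u\ge0$ satisfy $f(u)>0$. Then (1) has a solution. More precisely, it has a solution in $[0,r]^n$ whenever $r>0$ and

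$$r\min_i f_i(u)>(2+\tau)\,u^Tf(u)+\alpha(r\sqrt n)^\beta. \tag{9}$$

**Proof.** Since $\beta<1$, every sufficiently large $r$ satisfies (9). Fix any $r>0$ satisfying (9); as before, $r>u_i$ for all $i$. Suppose that $[0,r]^n$ contains no solution, and take $x\neq u$ and $k$ from Lemma 2.1. Inequality (6) used only (4), $x\ge0$, and $f(u)>0$, so it holds here too. It gives

$$\max_i d_i(x,u)\le u^Tf(u),\qquad \min_i d_i(x,u)\le d_k(x,u)\le u^Tf(u)-rf_k(u).$$

Both $x$ and $u$ lie in $[0,r]^n$, so $\|x-u\|\le r\sqrt n$. Inserting these three bounds in (8), with $y=u$, we obtain

$$(2+\tau)\,u^Tf(u)-rf_k(u)\ge-\alpha(r\sqrt n)^\beta,$$

which contradicts (9). □

**Remark 3.1.** The proofs of Theorems 2.1 and 3.1 use the continuity of $f$ only on the chosen cube. They use (2) or (8) only for $y=u$ and for points $x$ of the cube with $\max_i x_i=r$. Both theorems therefore remain true under these weaker assumptions.

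## 4. Final Remarks

Inequality (6) is the counterpart of inequality (9) of Ref. 4, which states that, along an exceptional family,

$$d_i(x^r,u)\le u_if_i(u)+\mu_ru_ix_i^r.$$

The extra term arises because $f_i(x^r)=-\mu_rx^r_i$ is negative at every positive coordinate, including those with $x_i^r<u_i$. No bound on $\mu_r$ is available, and this is the reason for the case analysis in Ref. 4. On the cube, $f_i(x)$ can be negative only where $x_i=r>u_i$. The extra term is therefore absent, and a single point $x$ does the work of the whole family.

Ref. 4 also contains a separate existence result under positive homogeneity and exceptional regularity. That result does not involve strict feasibility and is not treated here.
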